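\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}_\mu}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}

\begin{document}
\begin{center}
{\bf\LARGE On Barycenter Convexity: The Exact Geodesic Convexity Threshold of Semi-Unbalanced Optimal Transport\par}
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Wasserstein barycenter objective is not geodesically convex, even on Gaussians. We ask whether convexity returns when the inputs are relaxed by a Kullback--Leibler penalty of weight $\tau$, as in the Semi-Unbalanced Optimal Transport (SUOT)-based barycenter. For centered Gaussians in any dimension $d\ge2$ we find the exact threshold. Given $\sigma\ge a>0$, the objective is geodesically convex on $\{B\succeq\sigma I\}$ for all input covariances $A_i\succeq aI$ if and only if
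\[
\sigma\ge\frac{\tau}{2r(1+r)(1+r+r^2)},\qquad r=\sqrt{\frac{2a}{2a+\tau}}.
\]
For $\sigma=a$ this reads $\tau\le 3.679\ldots\times a$. The matrices need not commute, and their condition numbers are unrestricted. We also go beyond Gaussians. For log-smooth inputs and $\tau$ below an explicit dimension-free bound, the Wasserstein Hessian at every log-concave, log-smooth measure obeys the same lower bound as a Moreau envelope in a Hilbert space.
\end{abstract}

\section{Introduction}
The Wasserstein barycenter \cite{AC} is a standard way to average probability distributions. To limit the effect of contamination, one may let each input be reweighted at a price measured by the Kullback--Leibler (KL) divergence \cite{Le,Gaz}. Nguyen, Le, Nguyen, Pham and Ho \cite{source} studied this SUOT-based barycenter for Gaussians and proposed to compute it by gradient descent on the Bures--Wasserstein manifold.

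They identify the positive curvature of this manifold as the main difficulty. Because of it, the ordinary barycenter objective is geodesically non-convex \cite{ACGS}. Convergence proofs work around this with Polyak--\L{}ojasiewicz inequalities, whose constants depend on two-sided eigenvalue bounds \cite{CMRS,ACGS,source,Afham}. The SUOT cost, however, has a second ingredient. The KL divergence to a Gaussian \emph{is} geodesically convex \cite{McCann}. It is therefore natural to ask which of the two ingredients prevails.

\vspace{0.3em}\noindent
\textbf{Contributions.} We answer this question as follows.
\begin{enumerate}
\item We compute the Riemannian Hessian of the SUOT cost between centered Gaussians. From it we determine the exact threshold for geodesic convexity of the barycenter objective.
\item For $\tau\le2a$, we deduce that the Hybrid algorithm of \cite{source} has an $O(1/k)$ rate whose constant is just the initial squared distance to the barycenter.
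\item For general measures, we prove a Hessian lower bound with the Hilbert space constant whenever the Jacobian of the SUOT map lies in an explicit window. We verify this condition for log-smooth inputs at all log-concave, log-smooth measures, once $\tau$ is small.
\end{enumerate}
\textbf{Organization.} Section~\ref{sec:back} collects background and Section~\ref{sec:question} states the question. Sections~\ref{sec:gauss} and~\ref{sec:general} treat Gaussian and general measures. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. All proofs are in the supplementary material.

\section{Background}\label{sec:back}
\textbf{Notations.} We write $\mathcal P_2$ for the probability measures on $\R^d$ with finite second moment, and $\preceq$ for the Loewner order. Matrices carry the Frobenius inner product and norm. The symmetric and antisymmetric parts of a square matrix $Z$ are $Z^s$ and $Z^a$. A centered Gaussian is identified with its covariance, and $\Kc_\sigma=\{B:B\succeq\sigma I\}$ for $\sigma>0$.

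\subsection{Wasserstein Geodesics}
Let $W_2$ be the quadratic Wasserstein distance. For $\beta\in\mathcal P_2$ and $f\in C_c^\infty(\R^d)$, the curve $\beta_u=(\mathrm{id}+u\nabla f)_\#\beta$ is a geodesic for small $|u|$. The lower Hessian of a functional $G$ is
\[
\underline{\mathrm{Hess}}\,G(\beta)[f]=\liminf_{u\to0}\frac{G(\beta_u)+G(\beta_{-u})-2G(\beta)}{u^2}.
\]

\subsection{The Bures--Wasserstein Manifold}
Among centered Gaussians, the geodesics through $B\succ0$ are
\begin{equation}\label{eq:geo}
B_u=(I+u\Psi)B(I+u\Psi),\qquad \Psi=\Psi^\top .
\end{equation}
The metric is $\langle\Psi,\Psi'\rangle_B=\tr(\Psi B\Psi')$. The sets $\Kc_\sigma$ are geodesically convex (see \cite{ACGS} or Lemma~\ref{lem:set}). A smooth function is \emph{$m$-strongly geodesically convex} on such a set if its second derivative along \eqref{eq:geo} at $u=0$ is at least $m\|\Psi\|_B^2$ for every $B$ in the set and every $\Psi$. Geodesic convexity is the case $m=0$.

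\section{Convexity of the SUOT-based Barycenter Problem}\label{sec:question}
Fix $\tau>0$ and put $h=\tau/2$. Half of the SUOT cost of \cite{source} between probability measures is
\begin{equation}\label{eq:G}
G_\alpha(\beta)=\tfrac12W^2_{2_{\mathrm{SUOT}}}(\alpha,\beta,\tau)=\min_{\mu\in\mathcal P_2}\ \tfrac12W_2^2(\mu,\beta)+h\,\KL(\mu\|\alpha).
\end{equation}
The SUOT-based barycenter of $\alpha_1,\dots,\alpha_n$ minimizes $F=\frac1n\sum_iG_{\alpha_i}$. Unequal weights would change nothing below. Our question is: \emph{for which $\tau$, and where, is $F$ geodesically convex?}

The functional $G_\alpha/h$ is the Moreau envelope of $\KL(\cdot\|\alpha)$, and the minimizer in \eqref{eq:G} is one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. In a Hilbert space, this construction turns a $\lambda$-convex function into a function $G$ with Hessian at least $h\lambda/(1+h\lambda)$. In Wasserstein space of dimension $d\ge2$, envelopes do not inherit convexity in general \cite{CC,DFN}. A positive answer must therefore specify a region.

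\section{Studies on Centered Gaussians}\label{sec:gauss}
In this section $\alpha_i=\mathcal N(0,A_i)$ and $\beta=\mathcal N(0,B)$.

\subsection{The Hessian Has a Closed Form}
For $A,B\succ0$ define
\[
N=(I+hA^{-1})^{-1},\qquad C=h^{-1}N^{1/2}BN^{1/2},\qquad E=\big(C^{-1}+\tfrac14I\big)^{1/2}-\tfrac12I,
\]
\[
S=(I+E)^{-1},\qquad T=N^{1/2}(I+E)N^{1/2},\qquad \Dc(Y)=Y+EY+YE .
\]
The objects $E$, $S$ and $\Dc$ depend only on $C$. For symmetric $X$, put $M=NX+XN$ and
\begin{equation}\label{eq:Q}
Q(N,C,X)=\tr\big((N-N^2)XCX\big)-\tr\big(N^2XSX\big)+\tfrac12\langle M,\Dc^{-1}M\rangle .
\end{equation}

\begin{theorem}\label{thm:hess}
The minimizer in \eqref{eq:G} is $\mathcal N(0,TBT)$. Along the geodesic \eqref{eq:geo},
\[
\frac{d}{du}G_A(B_u)\Big|_{u=0}=\langle I-T,\Psi\rangle_B,\qquad
\frac{d^2}{du^2}G_A(B_u)\Big|_{u=0}=h\,Q\big(N,C,N^{-1/2}\Psi N^{-1/2}\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:hess}. The minimizer is the one found in \cite{source}. We derive the gradient anew, because the expression in \cite[Theorem 4]{source} does not vanish at the minimum $B=A$ (take $A=1$ and $\tau=2$).

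\subsection{The Exact Threshold}
Define
\[
\sigma^\star(a,\tau)=\frac{\tau}{2r(1+r)(1+r+r^2)},\qquad r=\sqrt{\frac{2a}{2a+\tau}} .
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$, $n\ge1$, $\tau>0$ and $\sigma\ge a>0$. The following are equivalent.
\begin{enumerate}
\item For all $A_1,\dots,A_n\in\Kc_a$, the objective $F$ is geodesically convex on $\Kc_\sigma$.
\item $\sigma\ge\sigma^\star(a,\tau)$.
\end{enumerate}
In particular, $F$ is geodesically convex on $\Kc_a$ for all inputs in $\Kc_a$ if and only if
\[
\tau/a\le 2(r_\star^{-2}-1)=3.679\ldots,
\]
where $r_\star=0.5934\ldots$ is the positive root of $r^5+r^4+r^3+r=1$.
\end{theorem}
Thus every finite $\tau$ gives an unbounded region of convexity. The region does not depend on the dimension or on the largest eigenvalues of the inputs. For example, $\sigma^\star(a,6a)=16a/7$. It disappears in the Wasserstein limit, since $\sigma^\star\sim\tau^{3/2}/\sqrt{8a}$ as $\tau\to\infty$.

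The proof is in Appendix~\ref{app:main}. Necessity comes from two long, perpendicular ellipses in the plane. The main work is to show that no non-commuting configuration is worse. We first dilate the input so that it has only two eigenvalues. We then bound the last term of \eqref{eq:Q} with a test matrix that loses nothing on the planar example.

\subsection{Consequences for Gradient Descent}
Let $T_i(B)$ be the matrix $T$ for the input $A_i$, and let $\bar T=\frac1n\sum_iT_i$. Riemannian gradient descent on $F$ with step $\eta$ is
\begin{equation}\label{eq:gd}
B_{k+1}=J_kB_kJ_k,\qquad J_k=(1-\eta)I+\eta\bar T(B_k).
\end{equation}
The case $\eta=1$ is the Hybrid algorithm of \cite{source}.

\begin{theorem}\label{thm:gd}
Let $aI\preceq A_i\preceq bI$ and $\tau\le2a$, and put $m=\tau/(\tau+2b)$. Then $F$ is $m$-strongly geodesically convex on $\Kc_a$, and some $B^\star\in\Kc_a$ minimizes $F$ over $\mathcal P_2$. For $B_0\in\Kc_a$ and $0<\eta\le1$, the iterates \eqref{eq:gd} stay in $\Kc_a$, and for $k\ge1$,
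\[
F(B_k)-F(B^\star)\le\frac{W_2^2(B_0,B^\star)}{2\eta k},\qquad
W_2^2(B_k,B^\star)\le(1-\eta m)^k\,W_2^2(B_0,B^\star).
\]
\end{theorem}
The proof is in Appendix~\ref{app:gd}. The first bound involves neither $d$ nor $b/a$. The lower eigenvalue bound on the iterates is a hypothesis in \cite{source}, and it can fail for the ordinary Wasserstein barycenter \cite{Afham}.

\section{Studies Beyond Gaussians}\label{sec:general}
Let $\alpha=e^{-V}dx$ be a probability measure with $V\in C^\infty(\R^d)$ and $\nabla^2V\succeq\lambda I$. We allow $\lambda<0$ and require only $q:=1+h\lambda>0$. We call a convex function $\varphi$ an \emph{SUOT potential} for $\beta$ if
\begin{equation}\label{eq:pot}
\mu=e^{(\varphi-|x|^2/2)/h}\,\alpha\ \text{ is a probability measure and }\ (\nabla\varphi)_\#\mu=\beta .
\end{equation}
This is the optimality condition for \eqref{eq:G}; see Lemma~\ref{lem:dual}.

\begin{theorem}\label{thm:map}
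Suppose that $\beta\in\mathcal P_2$ has a smooth SUOT potential with $\frac67qI\preceq\nabla^2\varphi\preceq\frac87qI$. Then, for every $f\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:hilbert}
\underline{\mathrm{Hess}}\,G_\alpha(\beta)[f]\ \ge\ \frac{h\lambda}{1+h\lambda}\int|\nabla f|^2\,d\beta .
\end{equation}
\end{theorem}
There is no error term in \eqref{eq:hilbert}. A bound that lost a multiple of the width of the window would not give convexity when $h\lambda$ is small. The next theorem verifies the hypothesis from the two densities alone.

\begin{theorem}\label{thm:logconcave}
Let $\beta=e^{-U}dx$ be a probability measure with $U\in C^\infty(\R^d)$. Suppose that
\[
\lambda I\preceq\nabla^2V\preceq\Lambda I,\qquad 0\preceq\nabla^2U\preceq\Lambda I .
\]
If $\lambda\ge0$ and $\tau\Lambda\le2/7$, or if $-\Lambda\le\lambda<0$ and $\tau\Lambda\le1/8$, then \eqref{eq:hilbert} holds.
\end{theorem}
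Both proofs are in Appendix~\ref{app:general}. The bound passes to $F$ by averaging. In particular, for log-concave inputs the barycenter objective has nonnegative Hessian at every such $\beta$. Some restriction on $\tau\Lambda$ is needed: by Theorem~\ref{thm:main} with $a=1/\Lambda$, convexity can fail among Gaussians once $\tau\Lambda\ge3.68$.

\section{Related Work}\label{sec:related}
The closest work concerns Moreau envelopes in Wasserstein space. Carlen and Craig \cite{CC} observed that the envelope does not preserve geodesic convexity, and proved an above-the-tangent inequality at the minimizer of the functional. Here that is the single point $\beta=\alpha$. Di Marino, Farinelli and Naldi \cite{DFN} showed that, for $d\ge2$, all envelopes of a functional can be geodesically convex only if the functional is convex along arbitrary couplings. We know of no earlier result giving a dimension-free region of convexity, or an exact threshold, for the envelope of the relative entropy.

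Closed forms for unbalanced transport between Gaussians appear in \cite{Janati,source,YZ}. Yang and Zhang \cite{YZ} also compute the second variation of the two-sided cost at $\beta=\alpha$, where it is automatically nonnegative. The convexity used in \cite{source,ACGS,Afham} is along Euclidean segments of covariance matrices.

Several of our tools are classical. We use the dilation of a positive contraction to a projection \cite{Halmos}, the Bochner formula behind the Hessian of the entropy \cite{OV}, and the standard analysis of geodesically convex descent \cite{ZS}. Lemma~\ref{lem:caff} adapts Caffarelli's second-difference argument \cite{Caf}. Related maximum principles for the Jordan--Kinderlehrer--Otto scheme appear in \cite{Lee}.

\section{Conclusion}\label{sec:concl}
The KL relaxation was introduced for robustness, but it also restores geodesic convexity. We found the exact threshold for Gaussians and a dimension-free sufficient condition for general measures. The non-Gaussian results have two limitations. Their constants are not claimed to be optimal. They are also pointwise Hessian bounds, so they do not give convexity along a geodesic that leaves the class of measures considered.

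\newpage
\appendix
\begin{center}
{\bf\Large Supplementary Materials}
\end{center}
Appendices~\ref{app:hess}--\ref{app:gd} prove the Gaussian results, and Appendix~\ref{app:general} proves the general ones. The dilation $x\mapsto x/\sqrt h$ divides all covariances and $G_\alpha$ by $h$. We therefore take $h=1$ in all Gaussian computations.

\section{Proof for Theorem \ref{thm:hess}}\label{app:hess}
We start with the usual dual bound.

\begin{lemma}\label{lem:dual}
Let $\varphi$ be convex, and let $\varphi$ and its conjugate $\varphi^*$ have at most quadratic growth. Suppose that $Z_\varphi=\int e^{(\varphi-|x|^2/2)/h}d\alpha$ is finite, and let $\mu_\varphi=Z_\varphi^{-1}e^{(\varphi-|x|^2/2)/h}\alpha$. For $\beta\in\mathcal P_2$,
\[
G_\alpha(\beta)\ge\int\big(\tfrac12|y|^2-\varphi^*(y)\big)\,d\beta-h\log Z_\varphi .
\]
If $\mu_\varphi\in\mathcal P_2$ and $(\nabla\varphi)_\#\mu_\varphi=\beta$, then equality holds and $\mu_\varphi$ is the minimizer in \eqref{eq:G}.
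\end{lemma}
\begin{proof}
We have $\frac12|x-y|^2\ge(\frac12|x|^2-\varphi(x))+(\frac12|y|^2-\varphi^*(y))$, with equality when $y=\nabla\varphi(x)$. Integrate this against a coupling of $\mu$ and $\beta$, and use
\[
h\KL(\mu\|\alpha)+\int\big(\tfrac12|x|^2-\varphi\big)d\mu=h\KL(\mu\|\mu_\varphi)-h\log Z_\varphi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hess}]
For $T'\succ N$, Lemma~\ref{lem:dual} with $\varphi=\frac12x^\top T'^{-1}x$ gives
\begin{equation}\label{eq:gdual}
2G_A(\beta)\ge\int y^\top(I-T')y\,d\beta+\log\det\big(A(N^{-1}-T'^{-1})\big).
\end{equation}
For $\beta=\mathcal N(0,B)$, equality holds if $(N^{-1}-T'^{-1})^{-1}=T'BT'$. The choice $T'=T$ satisfies this, because $E+E^2=C^{-1}$ gives
\begin{equation}\label{eq:ric}
TN^{-1}T-T=B^{-1}.
\end{equation}
This identifies the minimizer. The matrix $T$ maximizes the right side of \eqref{eq:gdual} and is smooth in $B$. Hence $dG_A=\frac12\tr((I-T)\,dB)$, which is the gradient formula.

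Write $\Psi=N^{1/2}XN^{1/2}$ and $\Omega=NX$, and let dots denote derivatives at $u=0$. Then $\dot C=\Omega C+C\Omega^\top$ and $\Dc(\dot E)=-C^{-1}\dot CC^{-1}$. The second derivative of $G_A(B_u)$ is
\[
\tr\big((I-T)\Psi B\Psi\big)-\tfrac12\tr(\dot T\dot B)
=\tr\big((N-N^2)XCX\big)-\tr(E\Omega C\Omega^\top)-\tfrac12\tr(\dot E\dot C).
\]
Work in a basis where $E=\diag(e_j)$. Put $p_j=e_j(1+e_j)$ and $D_{jk}=1+e_j+e_k$. The last two terms equal
\[
\sum_{j,k}\Big[\Big(\frac{p_j}{p_kD_{jk}}-\frac{e_j}{p_k}\Big)\Omega_{jk}^2+\frac{\Omega_{jk}\Omega_{kj}}{D_{jk}}\Big]
=\sum_{j,k}\Big[\frac{\Omega_{jk}^2+\Omega_{jk}\Omega_{kj}}{D_{jk}}-\frac{\Omega_{jk}^2}{1+e_k}\Big].
\]
Since $M=\Omega+\Omega^\top$, this is $\frac12\langle M,\Dc^{-1}M\rangle-\tr(N^2XSX)$.
\end{proof}

\section{Proof for Theorem \ref{thm:main}}\label{app:main}
\begin{lemma}\label{lem:set}
The set $\Kc_\sigma$ is geodesically convex.
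\end{lemma}
\begin{proof}
Let $B$ and $PBP$ lie in $\Kc_\sigma$, with $P\succ0$. Then $\sigma B^{-1}\preceq I$ and $\sigma B^{-1}\preceq P^2$. The geodesic between them is $B_u=JBJ$ with $J=(1-u)I+uP$. Hence $\sigma B_u^{-1}\preceq J^{-2}$ and $\sigma B_u^{-1}\preceq(PJ^{-1})^2$. The square root is operator monotone. Taking roots and averaging with weights $1-u$ and $u$ gives $\sqrt\sigma B_u^{-1/2}\preceq I$.
\end{proof}

The core of the proof is the next matrix inequality. In it, \eqref{eq:Q} is regarded as a function of arbitrary $N,C\succ0$.

\begin{proposition}\label{prop:key}
Let $0<r\le2/3$, and put $\nu=r^2$, $e=r+r^2$, $t=1+e$ and $c=et$. If $\nu I\preceq N\preceq I$ and $N\preceq cC$, then $Q(N,C,X)\ge0$ for every symmetric $X$.
\end{proposition}
\begin{proof}
\textbf{Reduction to two eigenvalues.} By continuity we may assume $N\prec cC$. Write $N=\nu I+(1-\nu)\Theta$ with $0\preceq\Theta\preceq I$. On $\R^{2d}$ define
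\[
\Pi=\begin{pmatrix}\Theta&(\Theta-\Theta^2)^{1/2}\\(\Theta-\Theta^2)^{1/2}&I-\Theta\end{pmatrix},\quad
\hat N=\nu I+(1-\nu)\Pi,\quad \hat C=C\oplus\gamma I,\quad \hat X=X\oplus0 .
\]
The matrix $\Pi$ is a projection, so the eigenvalues of $\hat N$ are $1$ and $\nu$. The upper left block of $\hat N$ is $N$. By the Schur complement criterion, $\hat N\preceq c\hat C$ for large $\gamma$.

Let $O$ be the off-diagonal block of $\hat N$, and write $\hat E=E\oplus e_\gamma I$ with $e_\gamma>0$. The upper left block of $\hat N^2$ is $N^2+O^2$, and the blocks of $\hat N\hat X+\hat X\hat N$ are $M$, $XO$, $OX$ and $0$. Therefore
\[
Q(\hat N,\hat C,\hat X)=Q(N,C,X)-\tr\Big(OX\big[C+S-((1+e_\gamma)I+E)^{-1}\big]XO\Big)\le Q(N,C,X).
\]
It thus suffices to treat $N=\diag(I,\nu I)$, with $C\succeq N/c$ arbitrary.

We use blocks for this splitting, and write $X_1=(X_{11},X_{12})$ and $X_2=(X_{21},X_{22})$ for the block rows of $X$. Then $Q=Q'+Q''$, where
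\[
Q'=\tfrac12\langle M,\Dc^{-1}M\rangle-\tr(X_1SX_1^\top),\qquad
Q''=\nu\tr\big(X_2[(1-\nu)C-\nu S]X_2^\top\big).
\]
Put
\[
\kappa=\frac{1+\nu}{t}\in(0,1),\qquad \theta=1-t\kappa^2=\frac{r(1-r-r^3)}{t}.
\]
We have $\theta>0$ because $r\le2/3$.

\medskip\noindent
\textbf{Lower bound for $Q'$.} Write $\|Y\|_E^2=\tr(YEY^\top)$. Since $C^{-1}\preceq cN^{-1}$ and $c+\frac14=(e+\frac12)^2$, monotonicity of the square root gives
\begin{equation}\label{eq:E}
E\preceq\diag\big(eI,\ (t/r-\tfrac12)I\big).
\end{equation}
Let $Z=(Z_1,Z_2)=X_1S$. Then
\begin{equation}\label{eq:Z}
-\tr(X_1SX_1^\top)=-2\langle X_1,Z\rangle+\|Z\|^2+\|Z\|_E^2 .
\end{equation}
The operator $\Dc$ is positive definite, so every symmetric $Y$ satisfies
\begin{equation}\label{eq:Y}
\tfrac12\langle M,\Dc^{-1}M\rangle\ge\langle M,Y\rangle-\tfrac12\|Y\|^2-\|Y_1\|_E^2-\|Y_2\|_E^2 ,
\end{equation}
where $Y_1,Y_2$ are its block rows. We choose
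\[
Y_{11}=Z_1^s,\qquad Y_{12}=Y_{21}^\top=\kappa Z_2,\qquad Y_{22}=\frac{\nu r}{t}X_{22}.
\]
Using $(1+\nu)\kappa=t\kappa^2$ in the first line and \eqref{eq:E} in the second, we obtain
\begin{align*}
\langle M,Y\rangle&=2\langle X_{11},Z_1\rangle+2t\kappa^2\langle X_{12},Z_2\rangle+\frac{2\nu^2r}{t}\|X_{22}\|^2,\\
\tfrac12\|Y\|^2+\|Y_2\|_E^2&\le\tfrac12\|Z_1^s\|^2+t\kappa^2\|Z_2\|^2+\frac{\nu^2r}{t}\|X_{22}\|^2 .
\end{align*}
Next, $Y_1=\kappa Z+(R,0)$ with $R=(1-\kappa)Z_1^s-\kappa Z_1^a$. The inequality $(\kappa x+y)^2\le x^2+y^2/(1-\kappa^2)$ and \eqref{eq:E} give
\[
\|Y_1\|_E^2\le\|Z\|_E^2+\frac{e}{1-\kappa^2}\big((1-\kappa)^2\|Z_1^s\|^2+\kappa^2\|Z_1^a\|^2\big).
\]
Now add \eqref{eq:Z} and \eqref{eq:Y}. The terms $\|Z\|_E^2$ and $\langle X_{11},Z_1\rangle$ cancel, leaving
\[
Q'\ge\Big(\frac12-e\,\frac{1-\kappa}{1+\kappa}\Big)\|Z_1^s\|^2+\frac{\theta}{1-\kappa^2}\|Z_1^a\|^2
+\theta\big(\|Z_2\|^2-2\langle X_{12},Z_2\rangle\big)+\frac{\nu^2r}{t}\|X_{22}\|^2 .
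\]
The first coefficient is positive, since $e\le2$ and $\frac{1-\kappa}{1+\kappa}=\frac{r}{2+r+2r^2}\le\frac15$. Completing the square in $Z_2$ yields
\begin{equation}\label{eq:Q1}
Q'\ge-\theta\|X_{12}\|^2+\frac{\nu^2r}{t}\|X_{22}\|^2 .
\end{equation}

\medskip\noindent
\textbf{Lower bound for $Q''$.} We have $C=S^2(I-S)^{-1}$, and $s\mapsto s^2/(1-s)$ is increasing and convex on $(0,1)$. So $S$ is a concave scalar function of $C$. At $1/c$ this function has value $1/t$ and slope $\ell=e^2/(1+2e)\le1$. Hence
\[
S\preceq t^{-1}I+\ell\,(C-c^{-1}I).
\]
Since $\nu\le4/9$, we have $1-\nu-\nu\ell\ge0$. Using $C\succeq N/c$,
\[
(1-\nu)C-\nu S\succeq\frac{1-\nu-\nu\ell}{c}N-\nu\Big(\frac1t-\frac\ell c\Big)I\succeq\frac{1-\nu}{c}N-\frac\nu tI .
\]
As $(1-\nu)/c=(1-r)/(rt)$, it follows that
\begin{equation}\label{eq:Q2}
Q''\ge\theta\|X_{12}\|^2+\frac{\nu^2}{t}\Big(\frac1r-2\Big)\|X_{22}\|^2 .
\end{equation}
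Adding \eqref{eq:Q1} and \eqref{eq:Q2} gives $Q\ge\frac{\nu^2(1-r)^2}{rt}\|X_{22}\|^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $h=1$ we have $\nu=r^2=a/(a+1)$ and $\sigma^\star=1/c$, where $c=e(1+e)$ and $e=r+r^2$.

\medskip\noindent
\textbf{Sufficiency.} If $A\in\Kc_a$ and $B\in\Kc_\sigma$, then $\nu I\preceq N\preceq I$ and $C\succeq\sigma N$. When $r\le2/3$ and $\sigma\ge1/c$, Proposition~\ref{prop:key} gives $Q\ge0$. When $r>2/3$, we have $\sigma\ge a>4/5$. We then apply the proposition with parameter $2/3$, whose constant is $190/81>1/\sigma$. In both cases, Theorem~\ref{thm:hess} and Lemma~\ref{lem:set} show that each $G_{A_i}$ is geodesically convex on $\Kc_\sigma$.

\medskip\noindent
\textbf{Necessity.} Suppose $\sigma<\sigma'<1/c$. For $d=2$ take
\[
A=\diag(a',a),\qquad B=\diag(\sigma',b'),\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $e_1>0$ solve $e_1(1+e_1)=1/\sigma'$, so that $e_1>\nu+\sqrt\nu$. Letting first $a'\to\infty$ and then $b'\to\infty$ in \eqref{eq:Q},
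\[
Q\longrightarrow\nu(1-\nu)\sigma'-1-\frac{\nu^2}{1+e_1}+\frac{(1+\nu)^2}{1+e_1}=\sigma'\big(\nu-(e_1-\nu)^2\big)<0 .
\]
So for suitable finite $a'>a$ and $b'>\sigma$, the Hessian of $G_A$ has a negative direction at an interior point of $\Kc_\sigma$. Take all $A_i=A$. For $d>2$, append diagonal entries $\sigma'$ to $A$ and $B$, and zeros to $X$.

Finally, $1/a=(1-r^2)/r^2$. Hence $\sigma^\star\le a$ is equivalent to $1-r\le r^3(1+r+r^2)$, that is, to $r\ge r_\star$.
\end{proof}

\section{Proof for Theorem \ref{thm:gd}}\label{app:gd}
\begin{proof}
Here $h=1$, $a\ge1$ and $m=1/(1+b)\le\frac12$. Let $\nu=a/(a+1)\ge\frac12$ and $B\in\Kc_a$.

\medskip\noindent
\textbf{Strong convexity.} For each input put $N'=N/(1-m)$ and $X'=(1-m)X$. Since $N'X'=NX$,
\[
Q(N,C,X)=Q(N',C,X')+m\tr(NXCX)=Q(N',C,X')+m\|\Psi\|_B^2 .
\]
We have $\frac12I\preceq N'\preceq I$ and $N'\preceq2N\preceq2C$. Proposition~\ref{prop:key} with $r=2/3$ gives $Q(N',C,X')\ge0$.

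\medskip\noindent
\textbf{Invariance of $\Kc_a$.} By \eqref{eq:ric}, $T^2/\nu-T\succeq B^{-1}$, and also $T\succeq N\succeq\nu I$. Completing the square and taking roots gives $T\succeq g(B^{-1})$, where
\[
g(p)=\tfrac\nu2+\sqrt{\nu p+\nu^2/4}.
\]
The function $g$ is concave, with $g(0)\ge\frac12$ and $g(1/a)=1$. So every $T_i$ dominates $\frac12(I+aB^{-1})$. The identity does too, and hence so does $J=(1-\eta)I+\eta\bar T$. Thus $J^2\succeq2J-I\succeq aB^{-1}$, which means $JBJ\in\Kc_a$.

\medskip\noindent
\textbf{The barycenter.} Let $\Gamma=I-\bar T(B)$. In each optimal coupling $(T_iy,y)$, replace the second coordinate by $Jy$. This gives
\begin{equation}\label{eq:descent}
F(JBJ)\le F(B)-\eta(1-\eta/2)\|\Gamma\|_B^2\le F(B)-\tfrac\eta2\|\Gamma\|_B^2 .
\end{equation}
By \eqref{eq:gdual} with fixed $N\prec T'\prec I$, the function $F$ is coercive. It therefore has a minimizer $B^\star$ on $\Kc_a$. Invariance and \eqref{eq:descent} force $\bar T(B^\star)=I$. Now average \eqref{eq:gdual} with $T'=T_i(B^\star)$. The integrals cancel, so $F(\beta)\ge F(B^\star)$ for all $\beta\in\mathcal P_2$.

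\medskip\noindent
\textbf{Rates.} Let $P$ be the optimal map from $B$ to $B^\star$. Coupling $Jy$ with $Py$, and then using strong convexity and \eqref{eq:descent},
\begin{align*}
W_2^2(JBJ,B^\star)&\le W_2^2(B,B^\star)+2\eta\langle\Gamma,P-I\rangle_B+\eta^2\|\Gamma\|_B^2\\
&\le(1-\eta m)W_2^2(B,B^\star)-2\eta\big(F(JBJ)-F(B^\star)\big).
\end{align*}
Iterating gives the linear rate. Summing over the iterations gives the $1/k$ rate, since $F(B_k)$ is nonincreasing.
\end{proof}

\section{Proofs for Theorem \ref{thm:map} and Theorem \ref{thm:logconcave}}\label{app:general}
We now return to general $h$.

\subsection{Proof for Theorem \ref{thm:map}}
Let $\mu=e^{-W}dx$ be the measure in \eqref{eq:pot}, and put $H=\nabla^2\varphi$ and $K=H/q$. In this subsection, norms and inner products are those of $L^2(\mu)$. We write $\dv\xi=\nabla\cdot\xi-\nabla W\cdot\xi$. The symmetric and antisymmetric parts of the Jacobian $D\xi$ are $D^s\xi$ and $D^a\xi$.

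Let $\mathcal G$ be the $L^2(\mu)$-closure of $\{\nabla k:k\in C_c^\infty\}$. Fields in $\mathcal G$ have $D^a=0$, and fields in $\mathcal G^\perp$ have $\dv=0$. Put $v=\nabla f\circ\nabla\varphi$. Since $\nabla\varphi$ is a bi-Lipschitz diffeomorphism, $\mu\in\mathcal P_2$ and
\begin{equation}\label{eq:Hv}
Hv=\nabla(f\circ\nabla\varphi)\in\mathcal G,\qquad \|v\|^2=\int|\nabla f|^2d\beta .
\end{equation}

\begin{lemma}\label{lem:second}
There is a field $\xi\in L^2(\mu)$ with $\dv\xi\in L^2(\mu)$ such that
\[
\underline{\mathrm{Hess}}\,G_\alpha(\beta)[f]\ge\|v\|^2-2\langle v,\xi\rangle+\langle\xi,H\xi\rangle+h\|\dv\xi\|^2 .
\]
\end{lemma}
\begin{proof}
Fix $k\in C_c^\infty$. For small $|u|$ and $y=\nabla\varphi(x)$,
\[
(\varphi+uk)^*(y+uv)=\varphi^*(y)+u(x\cdot v-k)+\tfrac{u^2}2(v-\nabla k)^\top H^{-1}(v-\nabla k)+O(u^3),
\]
where $v$, $k$ and $H$ are evaluated at $x$. The remainder is uniform and vanishes outside a fixed compact set. Apply Lemma~\ref{lem:dual} to $\beta_u$ and $\varphi+uk$. Equality holds at $u=0$, and the terms linear in $u$ cancel in the second difference. Therefore
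\[
\underline{\mathrm{Hess}}\,G_\alpha(\beta)[f]\ge\|v\|^2-\langle v-\nabla k,H^{-1}(v-\nabla k)\rangle-h^{-1}\mathrm{Var}_\mu(k)\ge\|v\|^2-\mathcal J(k),
\]
where $\mathcal J(k)=\langle v-\nabla k,H^{-1}(v-\nabla k)\rangle+h^{-1}\|k\|^2$.

This bound extends to the closure of $C_c^\infty$ in the Sobolev space $W^{1,2}(\mu)$. On that space $\mathcal J$ is coercive and has a minimizer $k$. Put $\xi=H^{-1}(v-\nabla k)$. The Euler equation gives $\dv\xi=-k/h$ and $\langle\xi,\nabla k\rangle=\|k\|^2/h$. Hence
\[
\mathcal J(k)=\langle\xi,H\xi\rangle+h\|\dv\xi\|^2=\langle v,\xi\rangle,
\]
and the claim follows.
\end{proof}

For fields $\zeta$ such that $\zeta$, $\dv\zeta$ and $D^a\zeta$ lie in $L^2(\mu)$, define
\[
\Ec(\zeta)=\frac hq\big(\|\dv\zeta\|^2+\|D^a\zeta\|^2\big)+\langle\zeta,(K-I)\zeta\rangle .
\]
The next lemma measures how far multiplication by $K$ takes a gradient out of $\mathcal G$. Its bound uses $\Ec(g)$ rather than $\|g\|^2$, and this is why \eqref{eq:hilbert} has no error term.

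\begin{lemma}\label{lem:comm}
Let $g\in\mathcal G$ with $\dv g\in L^2(\mu)$, and let $\rho$ be the projection of $Kg$ onto $\mathcal G^\perp$. Then $\|\rho\|^2\le\frac5{21}\Ec(g)$.
\end{lemma}
\begin{proof}
For $\zeta\in C_c^\infty$, integration by parts gives Bochner's formula
\[
\|\dv\zeta\|^2=\|D^s\zeta\|^2-\|D^a\zeta\|^2+\langle\zeta,\nabla^2W\zeta\rangle .
\]
By \eqref{eq:pot}, $h\nabla^2W+H=h\nabla^2V+I\succeq qI$. Hence
\begin{equation}\label{eq:korn}
\Ec(\zeta)\ge\frac hq\|D^s\zeta\|^2\ge0 .
\end{equation}
This extends to the whole domain of $\Ec$. Indeed, multiplying $\zeta$ by cutoffs whose gradients tend uniformly to zero, and then mollifying, approximates $\zeta$, $\dv\zeta$ and $D^a\zeta$ in $L^2(\mu)$. In particular, $Dg$ is symmetric and $\frac hq\|Dg\|^2\le\Ec(g)$.

The tensor of third derivatives of $\varphi$ is symmetric, so it does not contribute to $D^a(Kg)$. Thus
\[
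D^a\rho=D^a(Kg)=\big((K-I)Dg\big)^a .
\]
The eigenvalues of $K-I$ lie in $[-\frac17,\frac17]$, and $\dv\rho=0$. So $\rho$ is in the domain of $\Ec$, and
\[
\Ec(\rho)\le\tfrac1{49}\Ec(g)+\tfrac17\|\rho\|^2 .
\]
The associated bilinear form satisfies $\Ec(g,\rho)=\langle(K-I)g,\rho\rangle=\|\rho\|^2$. The Cauchy--Schwarz inequality for the nonnegative form $\Ec$ now gives
\[
\|\rho\|^4\le\Ec(g)\big(\tfrac1{49}\Ec(g)+\tfrac17\|\rho\|^2\big).
\]
Solving this quadratic inequality, $\|\rho\|^2\le\frac{1+\sqrt5}{14}\Ec(g)\le\frac5{21}\Ec(g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:map}]
The lower bound in Lemma~\ref{lem:second} equals $(1-1/q)\|v\|^2+q\mathcal R$, where
\[
\mathcal R=\|\xi-v/q\|^2+\langle\xi,(K-I)\xi\rangle+\frac hq\|\dv\xi\|^2 .
\]
Since $1-1/q=h\lambda/(1+h\lambda)$, it suffices to show $\mathcal R\ge0$. Write $\xi=g+w$ with $g\in\mathcal G$ and $w\in\mathcal G^\perp$, so that $\dv g=\dv\xi$. With $\rho$ as in Lemma~\ref{lem:comm},
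\[
\mathcal R=\|\xi-v/q\|^2+\Ec(g)+2\langle w,\rho\rangle+\langle w,(K-I)w\rangle .
\]
By \eqref{eq:Hv}, $\langle Kw,v\rangle=0$. Expanding $\|\xi-v/q-\frac23Kw\|^2\ge0$ therefore gives
\[
\|\xi-v/q\|^2\ge\tfrac43\langle w,\rho\rangle+\tfrac43\langle w,Kw\rangle-\tfrac49\|Kw\|^2 .
\]
For $x\in[\frac67,\frac87]$ we have $\frac73x-\frac49x^2-1\ge\frac{33}{49}$. Together with Lemma~\ref{lem:comm}, this yields
\[
\mathcal R\ge\tfrac{21}5\|\rho\|^2+\tfrac{10}3\langle w,\rho\rangle+\tfrac{33}{49}\|w\|^2 .
\]
The right side is nonnegative, because $\frac{21}5\cdot\frac{33}{49}=\frac{99}{35}>\frac{25}9$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:logconcave}}
We use the following form of Caffarelli's regularity theorem \cite{CEF}. For $j\ge0$ and $0<\gamma<1$, the Brenier map between two positive $C^{j,\gamma}_{\rm loc}$ probability densities on $\R^d$ is a $C^{j+1,\gamma}_{\rm loc}$ diffeomorphism of $\R^d$.

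\begin{lemma}\label{lem:caff}
Under the Hessian bounds of Theorem~\ref{thm:logconcave}, and for $q>0$, the measure $\beta$ has a smooth SUOT potential with
\[
\frac{q}{1+qh\Lambda}\,I\preceq\nabla^2\varphi\preceq(1+h\Lambda)I .
\]
\end{lemma}
\begin{proof}
\textbf{Existence and smoothness.} The log-concave measure $\beta$ lies in $\mathcal P_2$. Problem \eqref{eq:G} has a minimizer $\mu=p\,dx$, because the sublevel sets of $\KL(\cdot\|\alpha)$ are weakly compact and both terms are lower semicontinuous. Let $\nabla\varphi$ be the Brenier map from $\mu$ to $\beta$. Let $\mathcal O$ be the interior of the domain of $\varphi$, and put $\tilde V=V+|x|^2/(2h)$.

Varying $\mu$ along smooth compactly supported vector fields, as in \cite{JKO}, gives
\[
\nabla p=(\nabla\varphi/h-\nabla\tilde V)\,p
\]
in distributions. The right side is locally integrable, so $p\in W^{1,1}_{\rm loc}(\R^d)$. On the convex set $\mathcal O$ the function $\varphi$ is locally Lipschitz. After adding a constant to $\varphi$, we therefore have $p=e^{\varphi/h-\tilde V}$ on $\mathcal O$, while $p=0$ almost everywhere outside.

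A convex function is locally bounded below. So $p$ would jump across any boundary of $\mathcal O$, which is impossible in $W^{1,1}_{\rm loc}$. Thus $\mathcal O=\R^d$. By the regularity theorem and bootstrapping, $\nabla\varphi$ is a smooth diffeomorphism, and
\begin{equation}\label{eq:MA}
\log\det\nabla^2\varphi=\varphi/h-\tilde V+U(\nabla\varphi).
\end{equation}
Both $\varphi$ and $\psi=\varphi^*$ are finite on $\R^d$, so both tend to $+\infty$ at infinity.

\medskip\noindent
\textbf{Upper bound.} Fix $z\in\R^d$ and $s\in(0,1)$, and let $\Av$ denote the average over the two signs $\pm$. The functions $\Phi=U$ and $\Phi=\tilde V$ are convex and bounded below, so
\begin{equation}\label{eq:shrink}
\Phi(sx)\le\Phi(x)+(1-s)\big(\Phi(0)-\inf\Phi\big)=\Phi(x)+o(1)
\end{equation}
as $s\to1$, uniformly in $x$. By convexity, $\varphi(sx\pm z)\le s\varphi(x)+(1-s)\varphi(\pm z/(1-s))$. Hence $\Av\varphi(sx\pm z)-\varphi(x)$ tends to $-\infty$ at infinity and attains its maximum $m_s$ at some $x$.

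Put $y=\nabla\varphi(x)$. The first- and second-order conditions at $x$ are
\[
s\Av\nabla\varphi(sx\pm z)=y,\qquad s^2\Av\nabla^2\varphi(sx\pm z)\preceq\nabla^2\varphi(x).
\]
We use the concavity of $\log\det$, equation \eqref{eq:MA} and the convexity of $U$, and then \eqref{eq:shrink}. This gives
\begin{align*}
2d\log(1/s)&\ge\frac{m_s}h-\big[\Av\tilde V(sx\pm z)-\tilde V(x)\big]+U(y/s)-U(y)\\
&\ge\frac{m_s}h-\frac{\Lambda+1/h}2|z|^2-o(1).
\end{align*}
Letting $s\to1$, we get $\Av\varphi(x'\pm z)-\varphi(x')\le\frac12(1+h\Lambda)|z|^2$ for every $x'$. This is the upper bound.

\medskip\noindent
\textbf{Lower bound.} In the same way, $\Av\psi(sy\pm z)-\psi(y)$ attains its maximum $m_s'$ at some $y$. Put $x=\nabla\psi(y)$. The first-order condition says that $\nabla\psi(sy\pm z)=x/s\pm w$ for some $w$. The Legendre identity then gives
\[
\Av\varphi(x/s\pm w)-\varphi(x)=w\cdot z-m_s' .
\]
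By \eqref{eq:MA}, $\log\det\nabla^2\psi=(\tilde V-\varphi/h)(\nabla\psi)-U$. Also $\nabla^2\tilde V\succeq(q/h)I$ and $\nabla^2U\preceq\Lambda I$. The second-order condition and \eqref{eq:shrink} therefore yield
\[
2d\log(1/s)\ge\frac{q}{2h}|w|^2-\frac{w\cdot z-m_s'}h-\frac\Lambda2|z|^2-o(1).
\]
Since $w\cdot z-\frac q2|w|^2\le|z|^2/(2q)$, we obtain $m_s'\le\frac12(1/q+h\Lambda)|z|^2+o(1)$. Letting $s\to1$ gives $\nabla^2\psi\preceq(1/q+h\Lambda)I$, which is the lower bound on $\nabla^2\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
By Lemma~\ref{lem:caff} and Theorem~\ref{thm:map}, it is enough to check that $(1+h\Lambda)/q\le\frac87$ and $qh\Lambda\le\frac16$. In the first case, $h\Lambda\le\frac17$ and $1\le q\le\frac87$, so these quantities are at most $\frac87$ and $\frac8{49}$. In the second case, $h\Lambda\le\frac1{16}$ and $\frac{15}{16}\le q\le1$, so they are at most $\frac{17}{15}$ and $\frac1{16}$.
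\end{proof}

\end{document}
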